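\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\Gint}{\mathcal{G}^{\mathtt{int}}}
\newcommand{\Gext}{\mathcal{G}^{\mathtt{ext}}}
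\newcommand{\gmink}{g^{\min}_k}

\begin{document}

\title{A Short Convergence Proof for Direct Search with a Penalty-Interior Point Merit Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the convergence theorem of Brilli, Cust\'odio, Liuzzi, and Silva for LOG-DS, a direct search method that treats nonlinear constraints with a logarithmic barrier and an exterior penalty. The merit function is a convex function of the values of the objective and of the constraints, so a failed poll yields an inequality on the increments of these values. One normalized limit of this inequality gives feasibility, boundedness of the multiplier estimates, and the KKT conditions. The theorem is obtained at full strength, for nonconvex and continuously differentiable problems. Compactness is needed only to ensure that limit points exist.
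\end{abstract}

\section{Introduction}

This work concerns the problem
\begin{equation}\label{P}\tag{P}
\begin{array}{rl}
\min & f(\vx)\\
\text{s.t.} & g_\ell(\vx)\le 0,\quad \ell=1,\dots,m,\\
& h_j(\vx)=0,\quad j=1,\dots,p,\\
& \vx\in\X=\{\vx\in\R^n\mid \va_i^\top\vx\le b_i,\ i=1,\dots,q\}.
\end{array}
\end{equation}
All the functions are continuously differentiable on the polyhedron $\X$, but an algorithm has access only to their values.

A common way of solving~\eqref{P} without derivatives is to minimize a sequence of merit functions, letting the step-size decide when to move from one to the next. Lewis and Torczon~\cite{LT} did so with an augmented Lagrangian, and Liuzzi, Lucidi, and Sciandrone~\cite{LLS} with an exterior penalty. Brilli, Liuzzi, and Lucidi~\cite{BLL} used a logarithmic barrier in a linesearch method, with a test that compares the step-size both with the barrier parameter and with the slack of the constraints. Brilli, Cust\'odio, Liuzzi, and Silva~\cite{BCLS} carried this strategy over to direct search, obtaining the algorithm LOG-DS. Their main theorem~\cite[Theorem~3.5]{BCLS} concerns the iterates at which the parameter is reduced. It states that a limit point of these iterates is a KKT point whenever it satisfies an extended Mangasarian-Fromovitz constraint qualification.

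More recently, Audet \emph{et al.}~\cite{PIP} combined a similar merit function with mesh adaptive direct search. Their analysis allows nonsmooth functions, but its stationarity result is for problems with inequality constraints only, so it does not contain the theorem above. The argument in~\cite{BCLS} appears to be the only available proof of that theorem.

That argument first shortens the poll steps that leave the domain of the barrier, and then applies the mean value theorem to the merit function. The multiplier estimates at the resulting intermediate points are compared with those at the iterates through three separate calculations. Finally, the poll inequality is taken to the limit three times, with three different scalings: to bound the multipliers, to prove feasibility, and to obtain the KKT conditions.

\subsection{Our contribution}

The proof given here simplifies this scheme in three ways.
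\begin{enumerate}
\item The merit function is never differentiated with respect to $\vx$. Its convexity in the \emph{values} of $(f,g,h)$ gives an inequality involving only the iterate and the poll point. Shortened steps~\cite[Proposition~3.4]{BCLS} and multiplier estimates at intermediate points are not needed.
\item The multiplier estimates are normalized from the start, together with the weight of the objective. Only their limiting direction matters, and a poll step does not affect it, because each component is changed by a factor tending to one or by a term tending to zero. This replaces the quantitative estimates of~\cite[Appendices~A and~B]{BCLS}.
\item The poll inequality is taken to the limit once. The constraint qualification makes the limiting weight of the objective positive, and this single fact gives bounded multipliers, feasibility, and stationarity. No preliminary boundedness theorem~\cite[Theorem~B.2]{BCLS} or separate limit for feasibility is required.
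\end{enumerate}

The ingredients have precedents. Penalties and barriers of the form $\rho\,\psi(\cdot/\rho)$, with $\psi$ convex, were studied by Auslender, Cominetti, and Haddou~\cite{ACH}. Normalizing multiplier estimates is the device of McShane's proof of the Fritz John conditions~\cite{McS} (see also~\cite{BO}), and a variant is used in~\cite[Theorem~B.2]{BCLS} to prove boundedness. The eventual strict feasibility of poll points, and the tangent inequality for the logarithmic term, appear in~\cite[Proposition~3.6]{PIP}. Fritz John conditions also serve as an intermediate step in the analysis of a model-based feasible method in~\cite{LMZ}. The contribution of this work is to combine these ideas so that one limit proves the whole theorem. No result of the cited papers is assumed.

The algorithm and the preliminary results are in Section~\ref{sec:alg}, the theorem is proved in Section~\ref{sec:conv}, and Section~\ref{sec:concl} closes the paper.

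\subsection{Notation}

The norm is Euclidean, and $\cone(\Dd)$ is the set of nonnegative combinations of vectors in $\Dd$, with $\cone(\emptyset)=\{\mathbf 0\}$. The problem functions are collected in the map
\[
F=(F_0,F_1,\dots,F_{m+p})=(f,g_1,\dots,g_m,h_1,\dots,h_p),
\]
whose Jacobian at $\vx$ is $\mJ(\vx)$. A limit point of $\{\vx_k\}_{k\in\K}$ is a limit along an infinite subset of $\K$.

\section{The direct search algorithm}\label{sec:alg}

This section recalls the method and the assumptions of~\cite{BCLS}, and proves the elementary facts about the iterates that accompany the main theorem.

\subsection{LOG-DS algorithm}

Let $\vx_0\in\X$, and split $\{1,\dots,m\}$ into disjoint sets $\Gint$ and $\Gext$ so that $g_\ell(\vx_0)<0$ for all $\ell\in\Gint$. Fix $\nu\in(1,2]$. For $\rho>0$, the merit function is
\begin{equation}\label{eq:Z}
Z(\vx;\rho)=f(\vx)-\rho\sum_{\ell\in\Gint}\log(-g_\ell(\vx))
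+\frac{1}{\rho^{\nu-1}}\Bigg(\sum_{\ell\in\Gext}\max\{g_\ell(\vx),0\}^\nu+\sum_{j=1}^p|h_j(\vx)|^\nu\Bigg)
\end{equation}
if $\vx\in\X$ and $g_\ell(\vx)<0$ for all $\ell\in\Gint$, and $Z(\vx;\rho)=+\infty$ otherwise.

\begin{definition}
A forcing function is a continuous nondecreasing map $\xi:[0,+\infty)\to[0,+\infty)$ such that $\xi(t)=o(t)$ as $t\downarrow0$, and $\xi(t)\to0$ only if $t\to0$.
\end{definition}

In particular, $\xi(t)>0$ for $t>0$. At iteration $k$, with iterate $\vx_k$, step-size $\alpha_k$, and parameter $\rho_k$, a point $\vy\in\X$ will be called \emph{acceptable} if
\[
Z(\vy;\rho_k)\le Z(\vx_k;\rho_k)-\xi(\alpha_k).
\]

\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{
\textbf{Algorithm LOG-DS}~\cite{BCLS}.
\par\medskip
\textbf{Data.} $\vx_0$, $\Gint$, $\Gext$, $\nu$, and $\xi$ as above; $\alpha_0,\rho_0>0$; $\theta_\alpha,\theta_\rho\in(0,1)$; $\phi\ge1$; $\beta>1$.
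\par\medskip
\textbf{For} $k=0,1,2,\dots$
\begin{itemize}
\item[] \textbf{Step 1 (Search, optional).} If an acceptable point is found, take it as $\vx_{k+1}$, put $\alpha_{k+1}=\phi\alpha_k$ and $\rho_{k+1}=\rho_k$, and end the iteration as \emph{successful}.
\item[] \textbf{Step 2 (Poll).} Choose a set $\Dd_k$ of unit vectors. If some $\vx_k+\alpha_k\vd$, with $\vd\in\Dd_k$, is acceptable, proceed with it as in Step~1. Otherwise the iteration is \emph{unsuccessful}: put $\vx_{k+1}=\vx_k$ and $\alpha_{k+1}=\theta_\alpha\alpha_k$, and go to Step~3.
\item[] \textbf{Step 3 (Update).} With $\gmink=\min_{\ell\in\Gint}|g_\ell(\vx_k)|$, put $\rho_{k+1}=\theta_\rho\rho_k$ if $\alpha_{k+1}\le\min\{\rho_k^\beta,(\gmink)^2\}$, and $\rho_{k+1}=\rho_k$ if not.
\end{itemize}
}}
\par\bigskip

Every iterate has a finite merit value, so $\vx_k\in\X$ and $g_\ell(\vx_k)<0$ for $\ell\in\Gint$. The case $\Gint=\emptyset$, left aside in~\cite{BCLS}, is included by setting $\gmink=+\infty$.

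\subsection{Poll directions and linear inequalities}

For $\vx\in\X$ and $\varepsilon\ge0$, let
\[
\T_\X(\vx,\varepsilon)=\{\vd\in\R^n\mid \va_i^\top\vd\le0\ \text{ whenever }\ b_i-\va_i^\top\vx\le\varepsilon\}.
\]
The tangent cone to $\X$ at $\vx$ is $\T_\X(\vx)=\T_\X(\vx,0)$. It contains $\vy-\vx$ for every $\vy\in\X$.

\begin{assumption}\label{ass:dir}
The set $\bigcup_k\Dd_k$ is finite, and there is $\bar\varepsilon>0$ such that
\[
\cone\big(\Dd_k\cap\T_\X(\vx_k,\varepsilon)\big)=\T_\X(\vx_k,\varepsilon)
\quad\text{for all } k\in\N \text{ and } \varepsilon\in(0,\bar\varepsilon].
\]
\end{assumption}

The assumption is used through the following standard consequence (compare~\cite{LST}).

\begin{proposition}\label{prop:dir}
Let Assumption~\ref{ass:dir} hold, and suppose that $\vx_k\to\vx^*$ and $\alpha_k\to0$ along an infinite set $\K$. Then there is a set $\Dd^*$ with $\cone(\Dd^*)=\T_\X(\vx^*)$ such that, for infinitely many $k\in\K$,
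\[
\Dd^*\subseteq\Dd_k\qquad\text{and}\qquad \vx_k+\alpha_k\vd\in\X\quad\text{for all }\vd\in\Dd^*.
\]
\end{proposition}

\begin{proof}
Take $\varepsilon\in(0,\bar\varepsilon]$ smaller than every positive slack $b_i-\va_i^\top\vx^*$. Since the slacks converge, $\T_\X(\vx_k,\varepsilon)=\T_\X(\vx^*)$ for large $k\in\K$. Infinitely many of these $k$ share the same poll set $\Dd$, and $\Dd^*=\Dd\cap\T_\X(\vx^*)$ generates $\T_\X(\vx^*)$. A step from $\vx_k$ along $\vd\in\Dd^*$ preserves the linear constraints that are active at $\vx^*$. The others hold for large $k$, because $\vx_k+\alpha_k\vd\to\vx^*$.
\end{proof}

\subsection{Preliminary results}

\begin{definition}
The path-following subsequence is $\{\vx_k\}_{k\in\K_\rho}$, where $\K_\rho=\{k\in\N\mid\rho_{k+1}<\rho_k\}$.
\end{definition}

Iterations in $\K_\rho$ are unsuccessful. The role of the test in Step~3 is to make their step-sizes negligible with respect to both $\rho_k$ and $\gmink$.

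\begin{lemma}\label{lem:scales}
If $\K_\rho$ is infinite, then $\rho_k$, $\alpha_k$, $\alpha_k/\rho_k$, and $\alpha_k/\gmink$ tend to zero along $\K_\rho$.
\end{lemma}

\begin{proof}
The parameter never increases and is multiplied by $\theta_\rho$ infinitely often, so $\rho_k\to0$. For $k\in\K_\rho$ one has $\theta_\alpha\alpha_k\le\min\{\rho_k^\beta,(\gmink)^2\}$. This gives $\alpha_k\to0$, $\alpha_k/\rho_k\le\rho_k^{\beta-1}/\theta_\alpha\to0$, and $\alpha_k/\gmink\le\sqrt{\alpha_k/\theta_\alpha}\to0$.
\end{proof}

The second assumption of~\cite{BCLS} is needed only to guarantee that there are limit points to study. The corresponding result~\cite[Theorem~2.7]{BCLS} also admits a short proof, which is included for completeness.

\begin{assumption}\label{ass:comp}
The set $\{\vx\in\X\mid g_\ell(\vx)\le0,\ \ell\in\Gint\}$ is compact.
\end{assumption}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{ass:comp}, the set $\K_\rho$ is infinite and the path-following subsequence has a limit point.
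\end{theorem}

\begin{proof}
The iterates stay in a compact set, so it suffices to prove the first claim. Suppose that $\rho_k=\rho$ for all $k\ge k_0$. By compactness, each summand of $Z(\vx_k;\rho)$ in~\eqref{eq:Z} is bounded below. Their sum is nonincreasing for $k\ge k_0$, so each summand is also bounded above. For the logarithmic terms, this means that $\gmink\ge\delta$ for some $\delta>0$.

Successful iterations do not reduce the step-size, and unsuccessful ones with $k\ge k_0$ fail the test in Step~3. Hence $\alpha_k\ge a=\min\{\alpha_{k_0},\rho^\beta,\delta^2\}>0$ for all $k\ge k_0$. Each success then lowers the merit value by at least $\xi(a)>0$, so there are finitely many successes. But then $\alpha_{k+1}=\theta_\alpha\alpha_k$ for all large $k$, contradicting $\alpha_k\ge a$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

The constraint qualification and the notion of stationarity are those of~\cite{BCLS}. Note that the former does not require the point to be feasible.

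\begin{definition}\label{def:mfcq}
Let $\vx\in\X$ and $\I_+(\vx)=\{\ell\mid g_\ell(\vx)\ge0\}$. The extended Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $\vx$ if:
\begin{itemize}
\item[\rm(a)] the only $\mu\in\R^p$ with $\sum_{j=1}^p\mu_j\nabla h_j(\vx)^\top\vd\ge0$ for all $\vd\in\T_\X(\vx)$ is $\mu=0$;
\item[\rm(b)] some $\vd\in\T_\X(\vx)$ satisfies $\nabla g_\ell(\vx)^\top\vd<0$ for all $\ell\in\I_+(\vx)$ and $\nabla h_j(\vx)^\top\vd=0$ for all $j$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:stat}
A feasible point $\vx^*$ of~\eqref{P} is stationary if there are $\lambda^*\in\R^m$ and $\mu^*\in\R^p$ such that $\lambda^*\ge0$, $\sum_{\ell=1}^m\lambda^*_\ell g_\ell(\vx^*)=0$, and
\[
\Bigg(\nabla f(\vx^*)+\sum_{\ell=1}^m\lambda_\ell^*\nabla g_\ell(\vx^*)+\sum_{j=1}^p\mu_j^*\nabla h_j(\vx^*)\Bigg)^{\!\top}(\vx-\vx^*)\ge0\quad\text{for all }\vx\in\X.
\]
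\end{definition}

The analysis starts by writing all the terms of the merit function in the same form. Wherever $Z$ is finite,
\begin{equation}\label{eq:form}
Z(\vx;\rho)=\rho\sum_{i=0}^{m+p}\psi_i\big(F_i(\vx)/\rho\big)-|\Gint|\,\rho\log\rho,
\end{equation}
where the $\psi_i$ are the following convex and continuously differentiable functions.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& $i=0$ & $i\in\Gint$ ($t<0$) & $i\in\Gext$ & $i>m$\\
\midrule
$\psi_i(t)$ & $t$ & $-\log(-t)$ & $\max\{t,0\}^\nu$ & $|t|^\nu$\\[2pt]
$\psi_i'(t)$ & $1$ & $-1/t$ & $\nu\max\{t,0\}^{\nu-1}$ & $\nu\sgn(t)|t|^{\nu-1}$\\
\bottomrule
\end{tabular}
\end{center}
For $i\notin\Gint$, the derivative $\psi_i'$ is uniformly continuous on $\R$: it is continuous and, since $\nu\le2$, it has bounded slope outside $[-1,1]$.

Define the vector of \emph{weights} $\vw(\vx;\rho)$ by
\[
w_i(\vx;\rho)=\psi_i'\big(F_i(\vx)/\rho\big),\qquad i=0,\dots,m+p.
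\]
Thus $w_0=1$, and the other components are the usual multiplier estimates.\footnote{The estimates for the equality constraints in~\cite{BCLS} omit the factor $\sgn h_j(\vx)$. It is part of the derivative of $|t|^\nu$ and must be kept.} Applying the convexity inequality $\psi_i(t)-\psi_i(s)\le\psi_i'(t)(t-s)$ to each term of~\eqref{eq:form} gives
\begin{equation}\label{eq:tangent}
Z(\vy;\rho)-Z(\vx;\rho)\le\vw(\vy;\rho)^\top\big(F(\vy)-F(\vx)\big)
\end{equation}
whenever both merit values are finite. No convexity of $F$ is involved. The next proposition takes~\eqref{eq:tangent} to the limit, after normalization by
\[
N_k=\|\vw(\vx_k;\rho_k)\|\ge1 .
\]

\begin{proposition}\label{prop:limit}
Let Assumption~\ref{ass:dir} hold. Suppose that $\vx_k\to\vx^*$ and $\vw(\vx_k;\rho_k)/N_k\to\bar\vw$ along an infinite set $\K\subseteq\K_\rho$. Then
\begin{equation}\label{eq:FJ}
\bar\vw^\top\mJ(\vx^*)\,\vd\ge0\qquad\text{for all }\vd\in\T_\X(\vx^*).
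\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:scales}, $\alpha_k\to0$ along $\K$. Take $\Dd^*$ from Proposition~\ref{prop:dir} and keep only the indices $k$ that it provides. Since $\Dd^*$ generates $\T_\X(\vx^*)$, it suffices to consider $\vd\in\Dd^*$. The poll points $\vy_k=\vx_k+\alpha_k\vd$ lie in the convex set $\X$, and
\begin{equation}\label{eq:quot}
\frac{F(\vy_k)-F(\vx_k)}{\alpha_k}=\int_0^1\mJ(\vx_k+t\alpha_k\vd)\,\vd\;dt\ \longrightarrow\ \mJ(\vx^*)\,\vd .
\end{equation}
In particular $F(\vy_k)-F(\vx_k)=O(\alpha_k)$, so Lemma~\ref{lem:scales} gives
\begin{equation}\label{eq:close}
\frac{F(\vy_k)}{\rho_k}-\frac{F(\vx_k)}{\rho_k}\to\mathbf 0
\qquad\text{and}\qquad
\frac{g_\ell(\vy_k)}{g_\ell(\vx_k)}\to1\quad\text{for }\ell\in\Gint.
\end{equation}
By the second limit, $g_\ell(\vy_k)<0$ for $\ell\in\Gint$ and large $k$, so $Z(\vy_k;\rho_k)$ is finite.

For $i\notin\Gint$, the difference $w_i(\vy_k;\rho_k)-w_i(\vx_k;\rho_k)$ tends to zero, by~\eqref{eq:close} and the uniform continuity of $\psi_i'$. For $i\in\Gint$, the ratio $w_i(\vy_k;\rho_k)/w_i(\vx_k;\rho_k)=g_i(\vx_k)/g_i(\vy_k)$ tends to one. As $N_k\ge1$, neither kind of change affects the normalized limit:
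\begin{equation}\label{eq:same}
\vw(\vy_k;\rho_k)/N_k\to\bar\vw .
\end{equation}

Iteration $k$ is unsuccessful, so $\vy_k$ is not acceptable. Together with~\eqref{eq:tangent}, this yields
\[
-\frac{\xi(\alpha_k)}{\alpha_kN_k}
<\frac{Z(\vy_k;\rho_k)-Z(\vx_k;\rho_k)}{\alpha_kN_k}
\le\left(\frac{\vw(\vy_k;\rho_k)}{N_k}\right)^{\!\top}\frac{F(\vy_k)-F(\vx_k)}{\alpha_k}.
\]
The left-hand side tends to zero. By~\eqref{eq:quot} and~\eqref{eq:same}, the right-hand side tends to $\bar\vw^\top\mJ(\vx^*)\,\vd$.
\end{proof}

The main result can now be proved. It is~\cite[Theorem~3.5]{BCLS}, with Assumption~\ref{ass:comp} removed from the hypotheses. When that assumption does hold, limit points exist by Theorem~\ref{thm:exist}.

\begin{theorem}\label{thm:main}
Let $\{\vx_k\}$ be generated by LOG-DS with poll directions satisfying Assumption~\ref{ass:dir}. If $\vx^*$ is a limit point of $\{\vx_k\}_{k\in\K_\rho}$ at which the MFCQ holds, then $\vx^*$ is feasible and stationary for Problem~\eqref{P}.
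\end{theorem}

\begin{proof}
By compactness of the unit sphere, there is an infinite set $\K\subseteq\K_\rho$ along which $\vx_k\to\vx^*$ and $\vw(\vx_k;\rho_k)/N_k$ converges to a unit vector
\[
\bar\vw=(\bar w_0,\bar\lambda,\bar\mu)\in\R\times\R^m\times\R^p .
\]
This vector satisfies~\eqref{eq:FJ}, and $\rho_k\to0$ by Lemma~\ref{lem:scales}. The formulas for $\psi_i'$ show that $\bar w_0=\lim_{k\in\K}1/N_k\ge0$ and $\bar\lambda\ge0$. If $g_\ell(\vx^*)<0$, then $g_\ell(\vx_k)/\rho_k\to-\infty$, so $w_\ell(\vx_k;\rho_k)\to0$, whether $\ell\in\Gint$ or $\ell\in\Gext$. Therefore
\begin{equation}\label{eq:compl}
\bar\lambda_\ell=0\qquad\text{for all }\ell\notin\I_+(\vx^*).
\end{equation}

Suppose that $\bar w_0=0$. For the direction $\vd$ of Definition~\ref{def:mfcq}(b), inequality~\eqref{eq:FJ} reads $\sum_{\ell\in\I_+(\vx^*)}\bar\lambda_\ell\nabla g_\ell(\vx^*)^\top\vd\ge0$, which forces $\bar\lambda=0$. Then~\eqref{eq:FJ} and Definition~\ref{def:mfcq}(a) force $\bar\mu=0$, contradicting $\|\bar\vw\|=1$. Hence $\bar w_0>0$, which means that $\{N_k\}_{k\in\K}$ is bounded.

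By continuity, $\vx^*\in\X$ and $g_\ell(\vx^*)\le0$ for $\ell\in\Gint$. If a constraint with index $i\in\Gext$ or $i>m$ were violated at $\vx^*$, then, for large $k\in\K$,
\[
N_k\ge|w_i(\vx_k;\rho_k)|=\nu\,\big|F_i(\vx_k)/\rho_k\big|^{\nu-1}\to+\infty,
\]
which has just been excluded. So $\vx^*$ is feasible.

Finally, put $\lambda^*=\bar\lambda/\bar w_0\ge0$ and $\mu^*=\bar\mu/\bar w_0$. Feasibility and~\eqref{eq:compl} give $\lambda_\ell^*g_\ell(\vx^*)=0$ for every $\ell$. Dividing~\eqref{eq:FJ} by $\bar w_0$ and taking $\vd=\vx-\vx^*$, with $\vx\in\X$, gives the inequality of Definition~\ref{def:stat}.
\end{proof}

Two restrictions in the algorithm can be relaxed with the same proof.

\begin{remark}
Theorems~\ref{thm:exist} and~\ref{thm:main} hold for every $\nu>1$. The bound $\nu\le2$ was used only to obtain the components of~\eqref{eq:same} with $i\in\Gext$ or $i>m$. For such an $i$, let $s_k=F_i(\vx_k)/\rho_k$ and $t_k=F_i(\vy_k)/\rho_k$, so that $t_k-s_k\to0$. Along the indices with $|s_k|\le1$, uniform continuity on $[-2,2]$ gives $\psi_i'(t_k)-\psi_i'(s_k)\to0$. Along the others, $t_k/s_k\to1$, and eventually $\psi_i'(t_k)=(t_k/s_k)^{\nu-1}\psi_i'(s_k)$. The weight again changes by a term tending to zero or by a factor tending to one, and~\eqref{eq:same} follows.
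\end{remark}

\begin{remark}
In Step~3, $(\gmink)^2$ may be replaced by $(\gmink)^\gamma$ for any $\gamma>1$. The last bound in the proof of Lemma~\ref{lem:scales} becomes $\alpha_k/\gmink\le\theta_\alpha^{-1/\gamma}\alpha_k^{1-1/\gamma}\to0$, and $\delta^2$ becomes $\delta^\gamma$ in the proof of Theorem~\ref{thm:exist}. The test is used nowhere else.
\end{remark}

\section{Conclusions}\label{sec:concl}

The convergence theorem for LOG-DS was derived from the convexity inequality~\eqref{eq:tangent} by a single normalized limit. The update rule matters only because it makes the poll step small compared with the penalty-barrier parameter and with the slacks of the barrier constraints, so that the poll points share the limiting weights of the iterates. Under the MFCQ, the limiting weight of the objective is positive, and feasibility and stationarity follow at once. The argument also shows that compactness is needed only for the existence of limit points, and that any smoothing exponent larger than one can be used.

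\end{document}
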